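# Tight Worst-Case Bounds on Posterior Sampling for Fixed-Horizon Control with Action-Sufficient States

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable environment, an Action-Sufficient state Representation (ASR) is latent, and the algorithms of Huang et al. (2022) give the policy one sample of it from the posterior. We ask how far more samples can improve this design when the model and the posterior are exact. We consider finite environments whose state is the ASR and takes $n$ values, with no bound on the number of possible observations. Fix the action set, a tolerance in $(0,1)$, and any horizon above a constant depending on the tolerance. Then $\Theta(n/\log n)$ samples per step are necessary and sufficient in the worst case. With $o(n/\log n)$ samples, every policy can lose almost all of the attainable reward. The matching upper bound estimates optimal action values from too few samples to learn the posterior. We also show that the worst-case requirement stops being sublinear at horizon $(\log\log n)^{1+o(1)}$.

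## 1. Introduction

A compact state can be easier to act on than the high-dimensional signal from which it is inferred. Huang et al. (2022) identify the state dimensions that matter for control as those with a directed path to the reward, and call them ASRs. They argue that representation learning and policy learning can then be separated without losing information. Since the ASR is not observed, their Algorithms 1 and 2 infer its posterior, draw one sample, and pass that sample to the policy.

One sample does not tell the policy how uncertain the state is. The natural repair is to pass several, as particle methods do (Thrun, 1999). With $n$ possible states, $O(n)$ samples determine the posterior to constant accuracy, so they suffice at any fixed horizon. For a single decision, a number independent of $n$ suffices, because each action value is an expectation. Over several steps, however, the value of an action depends on what the agent will learn later, and is a nonlinear function of the posterior.

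We determine the worst-case cost of this nonlinearity in finite environments with unrestricted observation sets. Our contributions are as follows.

- We construct two-action environments of constant horizon in which the optimal value is close to 1, while every policy using $o(n/\log n)$ posterior samples has value close to 0. An ASR of at most $d$ bits can thus require $\Omega(2^d/d)$ samples.
- We prove that $O(n/\log n)$ samples of the state always suffice for a fixed horizon, action set and tolerance. Planning with the empirical posterior does not achieve this rate.
- We show that, for a fixed action set and tolerance, the factor multiplying $n/\log n$ grows as $2^{H^{1+o(1)}}$ with the horizon $H$, until the requirement reaches order $n$.

## 2. Environment Model with Sampled State Representations

We use the finite version of the environment model of Huang et al.:

$$
o_t=f_o(s_t,e_t),\qquad r_t=f_r(s_{t-1},a_{t-1},e'_t),\qquad s_t=f_s(s_{t-1},a_{t-1},e''_t).
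$$

The noises are independent, and the law of $s_1$ is given. The state takes at most $n\ge2$ values. The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. Observations and rewards take finitely many values, and rewards lie in $[0,1]$.

The value of a policy is $\mathbb E\sum_{t=1}^H\gamma^{t-1}r_{t+1}$, with $\gamma=1$ unless stated otherwise. Let $V^*$ be the best value of a history-dependent policy. Let $b_t$ be the posterior of $s_t$ given the observations, rewards and actions so far. Dynamic programming attains $V^*$ with a function of $(t,b_t)$.

**Definition 1 (Sample-based policies).** A *$k$-sample policy* knows the model and receives $k$ fresh independent draws from $b_t$ at each time $t$. It chooses $a_t$, possibly at random, from all draws received so far and its own past actions. We write $k^*(n,H,\mathcal A,\varepsilon)$ for the least $k$ such that every environment above has a $k$-sample policy of value at least $V^*-\varepsilon$.

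A draw of the state determines a draw of the ASR, so our lower bound applies to ASR draws. Our upper bound applies to ASR draws when every dimension is in the ASR. It also applies when the other dimensions have no edge to the observation, since they can then be deleted. In other cases it requires draws of the whole state.

### 2.1 Minimal Sufficient Sample Sizes

We first give the lower bound.

**Proposition 1 (Necessity).** *For every $\alpha\in(0,1/2)$ there are $c>0$, $H_0$ and $n_0$ with the following property. For all $n\ge n_0$ and $H\ge H_0$, some environment with at most $n$ states, two actions, deterministic transitions and total reward in $\{0,1\}$ has $V^*\ge1-\alpha$, while every $k$-sample policy with*

$$
k\le c\,n\,\min\Big\{1,\ \frac{2^{cH/\log H}}{\log n}\Big\}
$$

*has value at most $\alpha$.*

Viewed as a single dimension, the state of this environment is its own ASR. Because transitions are deterministic, it can also be written with $\lceil\log_2n\rceil$ binary dimensions in the factored form of Huang et al.

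**Proposition 2 (Sufficiency).** *There is an absolute constant $C$ such that, for all $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, every environment above has a $k$-sample policy of value at least $V^*-\varepsilon$ with*

$$
k\le n\,\min\Big\{\frac{2H^4}{\varepsilon^2},\ \frac{(|\mathcal A|H/\varepsilon)^{CH}}{\log n}\Big\}.
$$

*The policy uses only the time and the current draws.*

**Corollary 1.** *Fix $\mathcal A$ and $\varepsilon\in(0,1)$, and let $n\to\infty$.*

1. *For every fixed $H$ above a constant depending on $\varepsilon$, $k^*=\Theta(n/\log n)$.*
2. *There are $c',C'>0$ such that $k^*=o(n)$ if $H\le c'\log\log n/\log\log\log n$, and $k^*=\Omega(n)$ if $H\ge C'\log\log n\cdot\log\log\log n$.*
3. *With an infinite horizon and fixed $\gamma\in(0,1)$, the requirement is $\Theta(n/\log n)$, provided $\varepsilon$ is below a positive constant depending on $\gamma$.*

The next two sections give the constructions. The proofs are in the appendices.

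**Remarks.** 1) The lower bound grants the exact model, exact inference and unlimited computation, so better training cannot remove it. 2) It concerns the replacement of the ASR by samples, and does not dispute that the ASR suffices when observed. 3) The first observation in the hard environment is high-dimensional: it has up to $n$ entries, each with $O(\log n)$ possible values.

## 3. Structured Environments for the Lower Bound

We hide a symbol in the shape of the posterior. An agent that knows the posterior and how it was generated can name the symbol and pass a test of its claim. A false claim almost always fails the test, and a small sample reveals almost nothing about the symbol.

The construction starts from two very different laws with matching moments.

**Lemma 1.** *For integers $T\ge8$ and $D\ge1$, there are laws $\mu_{\rm flat}$ and $\mu_{\rm spike}$, supported on at most $D+3$ points of $[0,2T^2D^2]$, whose first $D$ moments agree. Their common mean $\bar u$ lies in $[1,1+4/T]$. Under $\mu_{\rm flat}$ we have $U\ge1$, and under $\mu_{\rm spike}$ we have $\Pr(U>0)\le2/T$.*

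Fix a power of two $q\ge13/\alpha$ and put $T=q^2$. For $\ell\ge0$, let $q_\ell$ be the power of two in $[q(\ell+1)^2,2q(\ell+1)^2)$, and let $\Sigma_\ell$ be the field with $q_\ell$ elements. Then

$$
q_0=q,\qquad q_{\ell+1}\le q_\ell^2,\qquad \sum_{\ell\ge0}2/q_\ell\le4/q. \tag{1}
$$

The integers $D,M,L$ below are chosen in Appendix B.

**Cells.** A cell has a secret $\sigma\in\Sigma_0$ and $q^q$ positions $x=(x_z)_{z\in\Sigma_0}$, with $x_z\in\Sigma_0$. Draw independent variables $U_{z,\xi}$ for $z,\xi\in\Sigma_0$, using $\mu_{\rm spike}$ if $z=\sigma$ and $\mu_{\rm flat}$ otherwise. Give position $x$ the weight

$$
W(x)=1+\sum_z(U_{z,x_z}-1)=U_{\sigma,x_\sigma}+\sum_{z\ne\sigma}(U_{z,x_z}-1)\ge0. \tag{2}
$$

For most of the weight, knowing the cell makes $x_\sigma$ predictable and leaves the other coordinates nearly uniform.

**Trees.** A node of level $\ell$ has a secret in $\Sigma_\ell$. A node of level 0, called a leaf, consists of $M$ independent cells with that secret.

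For $\ell\ge1$, fix an injection $\sigma\mapsto(\sigma',\sigma'')$ of $\Sigma_\ell$ into $\Sigma_{\ell-1}^2$. A node with secret $\sigma$ draws a uniform mask $u\in\Sigma_{\ell-1}$. It has one child for each $i\in\Sigma_{\ell-1}$, with secret

$$
u+\sigma'i+\sigma''i^2. \tag{3}
$$

The children are generated independently given their secrets.

Draw $\theta$ uniformly from a fixed $q$-element subset of $\Sigma_L$. Generate a forest of conditionally independent level-$L$ trees, all with root secret $\theta$. Let $N$ be its number of positions and $|W|$ its total weight.

**The environment.** The initial state is a position drawn from $W/|W|$. The first observation lists all secrets and all variables $U$. This joint law defines an initial distribution and a sensor for which $b_1=W/|W|$. The agent writes symbols one bit per action, as follows.

1. It writes a *claim* for $\theta$, receiving no further information while doing so.
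2. The sensor reveals which tree contains the hidden position. The next transition deletes the tree index from the state.
3. At a node of level $\ell\ge1$ with current claim $\hat\sigma$, the agent writes $\hat u\in\Sigma_{\ell-1}$. The sensor then reveals the child $i$ containing the position. The claim becomes $\hat u+\hat\sigma'i+\hat\sigma''i^2$.
4. At a leaf with claim $\hat\sigma$, the sensor reveals the cell. The agent guesses $x_{\hat\sigma}$ and receives reward 1 if correct.

All other rewards are zero, and the environment then enters an absorbing state. The state stores the retained part of the position, the current claim, the bits being written and the time.

Each level roughly squares the probability that a sample exposes the secret. It costs only $\log_2q_{\ell-1}$ actions, which explains the nearly exponential dependence on $H$.

## 4. Policy Construction with Sampled ASRs

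**Planning with the empirical posterior.** The usual particle rule cannot attain Proposition 2. Suppose the state is uniform on pairs $(i,x)\in[m]\times\{0,1\}$. The agent may take reward $3/4$, or observe $i$ and guess $x$ for reward 1. With $k=o(m)$ draws, with high probability all but $o(k)$ draws have a value of $i$ that no other draw shares. The empirical posterior then values guessing at $1-o(1)$, although its true value is $1/2$. We remove this bias throughout the planning tree.

**Value recursion.** Fix a time and write $b$ for the posterior. A node $v=(a_1,y_1,\dots,a_i,y_i)$ is now a sequence of future actions and signals $y=(o,r)$. Its *height* is the number of steps remaining after it.

Let $w_v(s)$ be the probability of these signals when the current state is $s$ and these actions are imposed. Put

$$
m_v=\langle b,w_v\rangle,\qquad \tau_v=\max_sw_v(s),
$$

and omit nodes with $\tau_v=0$. Let $\rho_{va}(s)$ be $\gamma^iw_v(s)/(2H)$ times the expected next reward given $s$, $v$ and the next action $a$. Then

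$$
\sum_yw_{vay}=w_v,\qquad 0\le\rho_{va}\le w_v/(2H). \tag{4}
$$

With $V_v=0$ at height 0, the Bellman recursion reads

$$
Q_{va}=\langle b,\rho_{va}\rangle+\sum_yV_{vay},\qquad V_v=\max_aQ_{va}.
$$

At the root, $2HQ_{\emptyset a}$ is the optimal action value. For $m_v>0$, we write $V_v=m_v\max_a(Q_{va}/m_v)$ and approximate the maximum and the reciprocal separately.

**The maximum.** For a parameter $\eta\le1/(2H)$, put $J=\lceil|\mathcal A|/\eta^2\rceil$ and $\Gamma=|\mathcal A|J$. Let $\Phi$ be the multilinear polynomial in $\Gamma$ variables that equals $\max_aJ^{-1}\sum_{j=1}^Jz_{a,j}$ on $\{\pm1\}^\Gamma$.

**The reciprocal.** A *batch* is a $\mathrm{Poisson}(\lambda)$ number of draws from $b$. For a function $w$ on states, let $\mathrm{lin}(w)$ be $\lambda^{-1}$ times the sum of $w$ over a batch. For a parameter $\beta\ge1$, define

$$
\kappa(j)=\frac{2(-\beta)^j\,j!}{(2j+2)!},\qquad \psi(j)=\frac{1-\kappa(j+1)}{j+1}.
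$$

Keep each draw $s$ of a batch independently with probability $w_v(s)/\tau_v$, and let $Z$ be the number kept. We estimate $1/m_v$ by

$$
\hat I_v=\frac{\lambda}{\tau_v}\,\mathbb E[\psi(Z)\mid\text{batch}].
$$

**The policy.** Set $\hat V_v=0$ at height 0, and otherwise

$$
\hat Q_{va}=\mathrm{lin}(\rho_{va})+\sum_y\hat V_{vay},\qquad
\hat V_v=\mathrm{lin}(w_v)\,\Phi\Big(\big(\hat Q_{va}^{(j)}\hat I_v^{(a,j)}\big)_{a,j}\Big). \tag{5}
$$

Superscripts denote independent copies. The $2\Gamma+1$ estimators in the second formula use disjoint sets of batches. The terms in the first formula *share* their batches, so the number of signals does not affect the sample size.

An estimator $\hat V_v$ of height $h$ therefore uses at most $B_h$ batches, where

$$
B_0=1,\qquad B_h=\Gamma(B_{h-1}+1)+1\le(3\Gamma)^h.
$$

The policy clips each $2H\hat Q_{\emptyset a}$ to $[0,H]$ and takes a maximizing action. All of these quantities can be computed from the model and the draws.

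## 5. Related Work

Huang et al. (2022) and Rakelly et al. (2021) study which state information a representation should retain. Our question concerns how uncertainty about that information reaches the policy.

The closest work on this question is that of Poupart et al. (2001), whose sample bounds depend on the number of linear pieces of the value function. Lim et al. (2023) obtain particle guarantees without explicit dependence on the number of states, under a bound on importance weights. Tan and Xu (2026) study particle filters in deep reinforcement learning. Liu (2026) proves lower bounds for one-step decisions learned from forward samples. We know of no earlier matching bounds for arbitrary policies acting on posterior samples.

The rate $n/\log n$ is familiar from estimating the $L_1$ distance between distributions (Valiant and Valiant, 2011; Jiao et al., 2018). That distance determines the value of a two-step guessing problem, so the fixed-horizon lower rate for a small loss is essentially due to those works. Proposition 1 adds nearly total loss and growth with the horizon. General sublinear estimators are known for classes of symmetric or additive functionals (Valiant and Valiant, 2011; Hao and Orlitsky, 2019). The action values in Proposition 2 need be neither, since they nest maxima and sums over overlapping sets of states.

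Several ingredients come from earlier work. Lemma 1 combines the square interpolation nodes of Špalek (2008) and Bun and Thaler (2015) with a change of measure used by Wu and Yang (2019). Equation (3) is a form of secret sharing (Shamir, 1979). The descent through claims follows the sum-check protocol (Lund et al., 1992), and Chiesa and Gur (2018) study interactive proofs about distributions. The function $\psi$ is in the spirit of the smoothed Good–Toulmin estimator (Orlitsky et al., 2016).

## 6. Conclusions and Future Work

In finite environments with unrestricted observations, acting on samples of an $n$-valued state takes $\Theta(n/\log n)$ samples in the worst case, for a fixed action set, tolerance and sufficiently long fixed horizon. A representation with few bits can therefore need exponentially many samples to preserve its value for control.

For growing horizons our bounds do not match exactly: their exponents have orders $H/\log H$ and $H\log H$. Closing this gap, and finding graph structures under which polynomially many samples in the number of dimensions suffice, remain open.

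# Appendices

## A. Proof of Lemma 1

Take the $D+2$ nodes $\{0,1\}\cup\{Tj^2:1\le j\le D\}$. Let $\omega(y)$ be proportional to $1/\prod_{y'\ne y}(y-y')$, with $\omega(0)=1$. By Lagrange interpolation, $\sum_y\omega(y)p(y)=0$ for every polynomial $p$ of degree at most $D$.

The signs alternate, so $\omega(1)<0$. Also,

$$
|\omega(Tj^2)|=\frac{2(D!)^2}{(D+j)!\,(D-j)!\,(Tj^2-1)}\le\frac2{Tj^2-1}.
$$

These terms sum to at most $4/T$. Hence the positive and negative parts of $\omega$ have the same mass, which is at most $1+4/T$.

Define a signed measure $\zeta$ by placing mass $\omega(y)/(1+Ty)$ at $1+Ty$, and placing at 0 the mass that makes the total zero. Its moments of orders $0,\dots,D+1$ vanish.

The measure has mass 1 at the point 1. Its negative mass away from 0 is at most $(1+4/T)/T\le2/T$. Thus $\zeta(\{0\})<0$, and both parts $\zeta^+$ and $\zeta^-$ have the same mass $z\ge1$. The laws $\mu_{\rm flat}=\zeta^+/z$ and $\mu_{\rm spike}=\zeta^-/z$ have the stated properties. ∎

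## B. Proof of Proposition 1

Step 1 chooses the parameters. Step 2 shows that samples hide $\theta$. Steps 3 and 4 bound the values of true and false claims. Constants may depend on $q$, and all $o(1)$ terms are uniform in $H$.

**Step 1: Parameters.** The interaction takes

$$
H_L=2\log_2q+\sum_{\ell<L}\log_2q_\ell
$$

actions. For $H\ge H_0=2\log_2q$, take the largest integer $L\le\log_2\log_2n$ with $H_L\le H$. Since $\log_2q_\ell=O(\log(\ell+2))$, there is $c>0$ with

$$
2^L=\Omega\big(\min\{\log n,\ 2^{cH/\log H}\}\big). \tag{6}
$$

Put $C_q=2q^{q+5}$, so that every cell has weight at most $C_qD^2$. For a sufficiently large constant $D_0$, set

$$
D=\max\{D_0,\lceil4\cdot2^{-L}\log_2n\rceil\},\qquad M=(qC_qD^2)^2,\qquad \delta=\frac1{12C_qD}.
$$

A tree has $Mq^q\prod_{\ell<L}q_\ell=n^{o(1)}$ positions. We can therefore choose the number of trees so that $n/(8q)\le N\le n/(4q)$.

Until the tree index is deleted, a state consists of a position and a prefix of the first claim. There are at most $2qN\le n/2$ such states. There are only $n^{o(1)}$ later states, so the total is at most $n$ for large $n$.

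Given the secrets, every position has mean weight

$$
\bar w=1+q(\bar u-1)\in[1,1+4/q].
$$

The cells are conditionally independent and $D=O(\log n)$. Chebyshev's inequality gives

$$
|W|/(\bar wN)\to1\quad\text{in probability}. \tag{7}
$$

**Step 2: Samples hide the secret.** First suppose that, given $W$, each position $x$ is sampled an independent $\mathrm{Poisson}(\delta W(x))$ number of times. Say that an object has *leak at most $p$* if the law of its counts, given its secret $\sigma$, can be written as

$$
P_\sigma=(1-p)P_*+pP'_\sigma,
$$

where $P_*$ does not depend on $\sigma$. For independent objects sharing a secret, the leak is at most the sum of their leaks.

Consider a cell of total weight $S$. The conditional probability of counts $(k_x)$ is

$$
e^{-\delta S}\prod_x\frac{(\delta W(x))^{k_x}}{k_x!}.
$$

Expand the exponential and group terms by their degree $j$ in $W$. By (2), $W$ is a fixed affine function of independent variables whose first $D$ moments do not depend on $\sigma$. The expected terms of degree $j\le D$ therefore do not depend on $\sigma$.

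Summed over all count vectors, the absolute values of the degree-$j$ terms total $(2\delta S)^j/j!$. Moreover,

$$
\sum_{j>D}\frac{(2\delta S)^j}{j!}\le\sum_{j>D}\Big(\frac{2e\delta C_qD^2}{j}\Big)^j\le2^{-D}.
$$

Any two of the $q$ laws $P_\sigma$ are thus within total variation distance $2^{-D}$. Their pointwise minimum has mass at least $1-q2^{-D}$. A leaf consequently has leak at most $p_0=Mq2^{-D}$.

Now suppose level-$\ell$ nodes have leak at most $p_\ell$. Generate the counts of each child of a node by tossing an independent $p_\ell$-coin, using the common law on tails. If at most one coin shows heads, the counts depend on at most one child's secret. By (3), that secret is uniform whatever the parent's secret is. Hence we may take $p_{\ell+1}=(q_\ell p_\ell)^2$.

For large enough $D_0$, iteration gives

$$
\log_2\frac1{p_L}\ge2^L\Big(D-\log_2(Mq)-\sum_{\ell\ge0}2^{-\ell}\log_2q_\ell\Big)\ge2^{L-1}D\ge2\log_2n.
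$$

The whole forest has leak at most $1/n$. No rule using the counts can guess $\theta$ with probability above $1/q+1/n$.

By (7) and $\delta N\to\infty$, the total count exceeds $\delta N/2$ with probability $1-o(1)$. Given $W$ and the total count, the sampled positions in random order are independent draws from $W/|W|$.

While the agent writes its first claim, the posterior of the position remains $W/|W|$, and the agent receives $k\log_2q$ draws. Its claim is therefore correct with probability at most $1/q+o(1)$ whenever

$$
k\le\frac{\delta N}{2\log_2q}. \tag{8}
$$

**Step 3: A true claim succeeds.** In a cell, the largest weight on which a guess can succeed under claim $z$ is

$$
X(z)=\max_\xi\sum_{x:\,x_z=\xi}W(x).
$$

Use (2), and retain only the events on which exactly one of the variables $U_{\sigma,\xi}$ is nonzero. This gives

$$
\mathbb EX(\sigma)\ge q^{q-1}\,\mathbb E\max_\xi U_{\sigma,\xi}\ge q^q\bar u(1-2q/T)\ge q^q(1-2/q).
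$$

An agent that reads $o_1$ knows every secret and hence every mask. It can keep all claims true and obtain conditional value $\sum_{\rm cells}X(\sigma)/|W|$. The expected weight on which it fails is at most $(\bar w-1+2/q)N\le6N/q$. By (7),

$$
V^*\ge1-6/q-o(1)\ge1-\alpha.
$$

**Step 4: A false claim fails.** For $z\ne\sigma$, fixing $x_z$ retains exactly a $1/q$ fraction of the weight contributed by the term $U_{\sigma,x_\sigma}$ in (2). Bounding the other terms by their total weight gives

$$
\mathbb E\max_{z\ne\sigma}X(z)\le q^q\big(\bar u/q+q(\bar u-1)\big)\le6q^{q-1}. \tag{9}
$$

Posterior draws can be generated from the observed history and independent random numbers. Condition on $o_1$ and on all random numbers used by the policy and the sampler. The hidden position still has law $W/|W|$, and the policy now assigns a definite claim to every node.

If a node's claim is false, the agent's polynomial differs from (3) by a nonconstant polynomial of degree at most two. At most two children then receive true claims. By (1), a false initial claim leads to true claims at no more than a $4/q$ fraction of the leaves.

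Let $S_{\rm leaf}$ denote a leaf's weight and $\bar S=Mq^q\bar w$ its mean. For every false initial claim and every continuation, the successful weight is at most

$$
\Xi=\frac{4\bar wN}{q}+\sum_{\rm leaves}|S_{\rm leaf}-\bar S|+\sum_{\rm cells}\max_{z\ne\sigma}X(z).
$$

Our choice of $M$ gives $\mathbb E|S_{\rm leaf}-\bar S|\le\sqrt M\,C_qD^2\le\bar S/q$. With (9), this yields $\mathbb E\Xi\le11\bar wN/q$.

By Step 2 and (7), every policy satisfying (8) has value at most

$$
1/q+o(1)+\mathbb E\min\{1,\Xi/|W|\}\le12/q+o(1)\le\alpha.
$$

The right side of (8) is $\Omega(n/D)$. Equation (6) completes the proof. ∎

## C. Proof of Proposition 2

Step 1 reduces control to estimation. Step 2 analyzes the two approximations. Steps 3 and 4 bound the bias and variance, and Step 5 chooses the parameters. For a random variable, $\|\cdot\|_p$ denotes its $L^p$ norm.

**Step 1: From estimates to control.** Let $Q_t^*$ be the optimal action value. Telescoping the Bellman equation gives

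$$
V^*-V^\pi=\sum_{t=1}^H\gamma^{t-1}\,\mathbb E\big[\max_aQ_t^*(b_t,a)-Q_t^*(b_t,a_t)\big]. \tag{10}
$$

For a greedy policy, each bracket is at most twice the largest estimation error.

Each $Q_t^*(\cdot,a)$ is a maximum of linear functions with coefficients in $[0,H]$, so it is $H$-Lipschitz in total variation. The empirical posterior has expected total variation error at most $\frac12\sqrt{n/k}$. Planning with it therefore loses at most $H^2\sqrt{n/k}$, which proves the first bound in the proposition.

**Step 2: The two approximations.** The coefficients of $\Phi$ are Fourier coefficients of a function bounded by 1, so their absolute values are at most 1.

Let $P(x)$ be $\Phi$ evaluated at $z_{a,j}=x_a$. For $x\in[-1,1]^{\mathcal A}$, this is the expected maximum of $|\mathcal A|$ averages, where average $a$ consists of $J$ independent signs with mean $x_a$. Hence

$$
|P(x)-\max_ax_a|\le\sqrt{|\mathcal A|/J}\le\eta. \tag{11}
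$$

Fix a node and drop its subscript. Put $u=\tau/\lambda$ and $\mu=m/u$, so that $Z\sim\mathrm{Poisson}(\mu)$. Summing the series gives

$$
K(\mu):=\mathbb E\kappa(Z)=e^{-\mu}\,\frac{2(1-\cos\sqrt{\beta\mu})}{\beta\mu},\qquad K(0)=1.
$$

Since $\kappa(0)=1$, we also have $\mu\,\mathbb E\psi(Z)=1-K(\mu)$. Therefore

$$
m\,\mathbb E\hat I=1-K(\mu),\qquad 0\le K(\mu)\le1,\qquad mK(\mu)\le\frac{4\tau}{\lambda\beta}. \tag{12}
$$

The bound $|\kappa(j)|\le\beta^j/j!$ implies $j|\kappa(j)|\le e^{2\beta}$. Consequently,

$$
|\psi(j)|\le\frac{2e^{2\beta}}{j+1},\qquad |\psi(j+1)-\psi(j)|\le\frac{3e^{2\beta}}{(j+1)^2}.
$$

Comparison with $1/((Z+1)\cdots(Z+4))$ gives $\mathbb E(Z+1)^{-4}\le\min\{1,24\mu^{-4}\}$. Thus $\|(Z+1)^{-1}\|_4\le4/(1+\mu)$.

Write $\Delta_s$ for the change caused by adding one copy of state $s$ to a specified batch. That copy is kept with probability $w(s)/\tau$. Conditional Jensen's inequality now gives

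$$
\|\hat I\|_2\le\frac{8e^{2\beta}}{u(1+\mu)},\qquad
\|\Delta_s\hat I\|_2\le\frac{48e^{2\beta}}{u(1+\mu)^2}\,\frac{w(s)}\tau. \tag{13}
$$

**Step 3: Bias.** We prove by induction that a node of height $h$ satisfies

$$
|\mathbb E\hat V_v|\le\frac hHm_v,\qquad
|\mathbb E\hat V_v-V_v|\le h\Big(\eta m_v+\frac4{\lambda\beta}\sum_sw_v(s)\Big). \tag{14}
$$

Both statements are immediate if $h=0$ or $m_v=0$. Otherwise put $x_a=\mathbb E\hat Q_{va}/m_v$. By (4) and induction, $|x_a|\le(h-\frac12)/H$.

Independence, multilinearity and (12) give

$$
\mathbb E\hat V_v=m_vP\big((1-K(\mu))x\big).
$$

The first bound in (14) follows from (11) and $\eta\le1/(2H)$. Equations (11) and (12) also give

$$
\big|\mathbb E\hat V_v-\max_a\mathbb E\hat Q_{va}\big|\le\eta m_v+\frac{4\tau_v}{\lambda\beta}.
$$

We have $\tau_v\le\sum_sw_v(s)$. By (4), the children's error bounds under any one action add up to $h-1$ times the parenthesis in (14). This proves the second bound.

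At the root $w\equiv1$, so

$$
|\mathbb E\hat Q_{\emptyset a}-Q_{\emptyset a}|\le H\Big(\eta+\frac{4n}{\lambda\beta}\Big). \tag{15}
$$

**Step 4: Variance.** We use the Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18). For independent Poisson variables $Z_i$ with means $\lambda_i$ and square-integrable $F$, it states that

$$
\operatorname{Var}F(\mathbf Z)\le\sum_i\lambda_i\,\mathbb E\big(F(\mathbf Z+e_i)-F(\mathbf Z)\big)^2.
$$

Our estimators grow at most polynomially in the counts, so it applies to them.

Put $\Lambda_h=\exp(\beta(9\Gamma)^h)$, which is at least $B_h$. We prove by induction that, at height $h$, for every batch and every state $s$,

$$
\|\Delta_s\hat V_v\|_2\le\Lambda_h\,w_v(s)/\lambda. \tag{16}
$$

This is clear at height 0. For the inductive step, write $\Lambda=\Lambda_{h-1}$. The triangle inequality and (4) give

$$
\|\Delta_s\hat Q_{va}\|_2\le(\Lambda+1)w(s)/\lambda.
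$$

No independence between children is needed here. Since $w^2\le\tau w$, the Poincaré inequality yields

$$
\operatorname{Var}\hat Q_{va}\le B_{h-1}(\Lambda+1)^2\,\frac{m\tau}{\lambda}\le4\Lambda^3u^2\mu. \tag{17}
$$

Step 3 gives $|\mathbb E\hat Q_{va}|\le u\mu$. Hence $\|\hat Q_{va}\|_2\le3\Lambda^2u(1+\mu)$.

Let $Y=\hat Q_{va}\hat I$ be one argument of $\Phi$, and put $R=144e^{2\beta}\Lambda^2$. The two factors of $Y$ are independent, and an added draw changes at most one of them. By (13),

$$
\|Y\|_2\le R,\qquad \|\Delta_sY\|_2\le\frac{R}{1+\mu}\,\frac{w(s)}\tau.
$$

We also have $\|\mathrm{lin}(w)\|_2\le u\sqrt{\mu^2+\mu}\le u(1+\mu)$.

The arguments of $\Phi$ are independent of each other and of $\mathrm{lin}(w)$, and its coefficients are bounded by 1. If the added draw belongs to the batch of $\mathrm{lin}(w)$, then

$$
\|\Delta_s\hat V_v\|_2\le(1+R)^\Gamma\,\frac{w(s)}\lambda.
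$$

If it belongs to one argument of $\Phi$, then

$$
\|\Delta_s\hat V_v\|_2\le u(1+\mu)\cdot\frac{R}{1+\mu}\frac{w(s)}\tau\cdot(1+R)^{\Gamma-1}\le(1+R)^\Gamma\,\frac{w(s)}\lambda.
$$

Since $\beta\ge1$, we have $(1+R)^\Gamma\le(e^{7\beta}\Lambda^2)^\Gamma\le\Lambda_h$. This proves (16). At the root, (17) gives

$$
\operatorname{Var}\hat Q_{\emptyset a}\le4\Lambda_H^3/\lambda. \tag{18}
$$

**Step 5: Parameters.** Take

$$
\eta=\frac{\varepsilon}{14|\mathcal A|H^3},\qquad \beta=\frac{\log n}{6(9\Gamma)^H},\qquad \lambda=\frac{4n}{\eta\beta}.
$$

Both $1/\eta$ and $\Gamma$ are bounded by a fixed power of $|\mathcal A|H/\varepsilon$. If $\beta<1$, then $\log n<6(9\Gamma)^H$, and the bound from Step 1 already implies the second bound in the proposition.

Suppose $\beta\ge1$. The bias (15) is at most $2H\eta$. We have $\Lambda_H^3=\sqrt n$, $\Gamma\ge\eta^{-2}$ and $n/\log n\ge\sqrt n$, so the variance (18) is at most $\eta^2$. After rescaling and clipping, each action-value estimate has expected absolute error at most $6H^2\eta$.

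Form the batches from $k=\lceil2(3\Gamma)^H\lambda\rceil$ draws, and output zero estimates if the draws run out. By Chebyshev's inequality this has probability at most $1/\lambda\le\eta^2$. The expected error is thus at most $7H^2\eta$ for each action, uniformly in $b$.

By (10), the policy loses at most $14|\mathcal A|H^3\eta=\varepsilon$. Its sample size satisfies

$$
k\le\frac{49(27\Gamma^2)^H}{\eta}\,\frac n{\log n}\le\Big(\frac{|\mathcal A|H}{\varepsilon}\Big)^{CH}\frac n{\log n}.
$$

∎

## D. Proof of Corollary 1

Apply Proposition 1 with $1-2\alpha>\varepsilon$, duplicating an action if $|\mathcal A|>2$. Together with Proposition 2, this gives part 1.

For part 2, the first range of $H$ makes $(|\mathcal A|H/\varepsilon)^{CH}\le\sqrt{\log n}$ when $c'$ is small. The second makes $2^{cH/\log H}\ge\log n$ when $C'$ is large.

For the upper bound in part 3, choose a fixed $H$ with $\gamma^H/(1-\gamma)\le\varepsilon/2$ and apply Proposition 2 with tolerance $\varepsilon/2$. For the lower bound, take $\alpha=1/4$ and $H=H_0$ in Proposition 1. That environment pays its only reward at a fixed time, so the discounted loss is at least $\gamma^{H_0}/2$. ∎
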